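# Sharp Limits for Deterministic Tensor Robust PCA under the t-SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor robust principal component analysis (RPCA) seeks an incoherent $n_1\times n_2\times n_3$ tensor of tubal rank $r$ after an $\alpha$ fraction of each fiber has been corrupted. Wu (2025) gives an exact recovery guarantee in this model for every unitary transform, but its hypothesis forces $\alpha<1/n_3$, which is less than one error per tube. We show that no algorithm can remove this restriction. Once $\alpha\ge 1/n_3$, every estimator under every transform has worst-case relative error at least of order $\min\{1,\sqrt{\alpha\mu_0 r}\}$, where $\mu_0$ is the normalized incoherence, even on perfectly conditioned tensors. Under the Fourier, cosine and Walsh–Hadamard transforms, no estimator beats the zero tensor. The general lower bound is nevertheless sharp: for all but an exponentially small fraction of orthogonal transforms, a linearly convergent algorithm attains it, uniformly over tensors and corruptions chosen with knowledge of the transform. The explicit Paley transform has the same property in a smaller range of $\alpha$.

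## 1 Introduction

An incoherent matrix of rank $r$ can be recovered exactly after an adversary changes a fraction of order $1/(\mu_0r)$ of each row and column (Hsu et al., 2011; Netrapalli et al., 2014). The tensor singular value decomposition (t-SVD) turns a three-way tensor into a list of matrices by applying a unitary transform $\Phi$ to its tubes (Kernfeld et al., 2015). Many matrix theorems carry over to this setting in a form that treats all transforms alike. This paper shows that deterministic RPCA does not, and determines what replaces it.

### 1.1 Tensor RPCA with Deterministic Corruptions

We observe $\mathcal Y=\mathcal X_\star+\mathcal S_\star$. The tensor $\mathcal X_\star$ has low tubal rank, and $\mathcal S_\star$ is *$\alpha$-sparse*: each fiber, in each of the three modes, has at most an $\alpha$ fraction of nonzero entries. Theorem 1 of Wu (2025) states that scaled gradient descent (ScaledGD) recovers $\mathcal X_\star$ under conditions that include
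$$\alpha\le \frac{n_3\sqrt{(n_1\wedge n_2)n_2}}{10^4\,\mu s_r^{1.5}\kappa\,(n_1+n_2n_3)}. \tag{1}$$
Here $s_r$ is the sum of the multi-rank, $\kappa$ is the condition number and $\mu$ is the incoherence. In that paper's normalization $\mu\ge n_3$ always (Section 3.1). Thus (1) gives $\alpha n_3<1$, and the sparsity of tubes forces $\mathcal S_\star=0$. If the restriction on tubes is dropped, the theorem has content, but still only for $\alpha<1/n_3$.

On random instances, Wu's experiments succeed with $\alpha=0.1$ and $n_3=100$. It is therefore natural to ask how far the worst-case guarantee can be improved.

### 1.2 Main Contributions

Let $\mathfrak R_\Phi$ be the smallest worst-case relative error of any estimator, over tensors of tubal rank at most $r$ with $\mu\kappa^2\le\nu n_3$. Under mild conditions on the dimensions, we prove the following for $\alpha\ge1/n_3$.

| Transform | Further condition | $\mathfrak R_\Phi$ |
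|---|---|---|
| Every unitary transform | none | $\gtrsim 1\wedge\sqrt{\alpha\nu r}$ |
| Fourier, Walsh–Hadamard | none | $=1$ |
| Cosine | $\nu\ge4$ | $=1$ |
| Haar-random orthogonal | $n_3\gtrsim r^4\log(2r)$ or $r\alpha\log(e/\alpha)\lesssim1$ | $\asymp1\wedge\sqrt{\alpha\nu r}$ |
| Paley–Hadamard | $r(\alpha n_3)^2\lesssim\sqrt{n_3}$ | $\asymp1\wedge\sqrt{\alpha\nu r}$ |

Exact recovery therefore cannot be extended to even one error per tube. Approximate recovery extends to the matrix level $\alpha\asymp1/(\nu r)$ for typical transforms, whereas the two transforms used in Wu's experiments are the worst possible. The Walsh and Paley matrices have entries of the same modulus, so the usual coherence of a transform does not explain the difference.

The lower bounds are elementary constructions. Most of the work lies in the matching upper bound, which rests on a rank–sparsity uncertainty principle that holds for all $n_1,n_2$ at once.

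### 1.3 Related Work

**Tensor RPCA using the t-SVD.** Lu et al. (2020) prove exact recovery for randomly located corruptions. Shen et al. (2020) give a deterministic uncertainty principle under the Fourier transform. For $n_1=n_2=n$, their incoherence-based guarantee allows $O(\sqrt{n/r})$ errors per horizontal or lateral slice. Qiu et al. (2022) analyze alternating projections. Feng et al. (2025) analyze ScaledGD under sparsity per slice; that model contains ours, so our lower bounds apply to it. Cai et al. (2026) instead assume that few tubes are corrupted, a property that survives the transform. We know of no earlier minimax result for the fiber model, nor of such a separation between transforms.

**Matrix methods and proof techniques.** Agarwal et al. (2012) identify an unavoidable error in matrix decomposition under an entrywise bound. Our error floor is analogous, but it occurs under incoherence, where the matrix error is zero. Our algorithm uses a three-mode version of the sparsification operator of Yi et al. (2016). The proofs also borrow:

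- Maurey's sampling argument (Pisier, 1981) and length-squared sampling (Frieze et al., 2004);
- the Gaussian comparison for Haar matrices (see Tropp, 2012);
- the device of fixing Gram matrices, from vector spin glasses (Panchenko, 2018);
- the use of matrix scaling in rank bounds (Barak et al., 2011).

### 1.4 Paper Organization

Section 2 fixes notation, Section 3 states the results, and Section 4 outlines the arguments. Section 5 lists what remains open. Full proofs are in the appendices.

## 2 Notations and Preliminaries

Write $m=n_3$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tensors are real, $|\cdot|$ acts entrywise, and $\mathcal P_\Omega$ keeps only the entries in $\Omega$. The frontal slices of $\mathcal S$ are $S_1,\dots,S_m$, and its first two unfoldings are $S_{(1)},S_{(2)}$. Define
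$$S(z)=\sum_k z_kS_k,\qquad \|\mathcal S\|_{\rm sl}=\sqrt{n_1}\max_i\|\mathcal S(i,:,:)\|_F\ \vee\ \sqrt{n_2}\max_j\|\mathcal S(:,j,:)\|_F .$$

We scale $\Phi$ to be unitary, with rows $\phi_l$. The transformed slices of $\mathcal S$ are the matrices $S(\phi_l)$. The tubal rank is their largest rank, $s_r$ is the sum of their ranks, and $\kappa$ is the ratio of the largest to the smallest of all their nonzero singular values.

For a matrix, $\|M\|_{F,r}$ is the $\ell_2$ norm of its $r$ largest singular values; this is a norm. Put $\|\mathcal S\|_{F,r}^2=\sum_l\|S(\phi_l)\|_{F,r}^2$. Then
$$\langle\mathcal S,\mathcal E\rangle\le\|\mathcal S\|_{F,r}\|\mathcal E\|_F\quad\text{whenever $\mathcal E$ has tubal rank at most }r. \tag{2}$$
For real $\Phi$, truncating the SVD of each transformed slice gives a nearest tensor $\mathbb P_r(\mathcal S)$ of tubal rank at most $r$.

## 3 Main Results

### 3.1 Models and Assumptions

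Let $U_l,V_l$ be the singular vector matrices in the compact SVD of $X(\phi_l)$. With $\mu_0=\mu/m$, the incoherence condition of Wu (2025) reads
$$\max_i\sum_l\|U_l(i,:)\|_2^2\le\frac{\mu_0s_r}{n_1},\qquad \max_j\sum_l\|V_l(j,:)\|_2^2\le\frac{\mu_0s_r}{n_2}. \tag{3}$$
Summing over $i$ shows that $\mu_0\ge1$, that is, $\mu\ge n_3$.

**Definition 1 (Minimax error).** Let $\mathbb X(r,\nu)$ consist of the tensors with unit Frobenius norm, tubal rank at most $r$ and $\mu_0\kappa^2\le\nu$. Set
$$\mathfrak R_\Phi=\inf_{\widehat{\mathcal X}}\ \sup_{\mathcal X\in\mathbb X(r,\nu),\ \mathcal S\ \alpha\text{-sparse}}\|\widehat{\mathcal X}(\mathcal X+\mathcal S)-\mathcal X\|_F ,$$
where the infimum is over all maps $\widehat{\mathcal X}$.

The zero estimator gives $\mathfrak R_\Phi\le1$. Each squared singular value of a unit-norm tensor is at most $\kappa^2/s_r$, so (3) implies
$$\|\mathcal X\|_{\rm sl}\le\sqrt\nu\qquad\text{for }\mathcal X\in\mathbb X(r,\nu). \tag{4}$$

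### 3.2 Lower Bounds

**Theorem 1 (Every transform).** Let $\nu,r$ be positive integers with $\nu rm\mid n_1$ and $\nu r\mid n_2$. Let $1/(n_2\wedge m)\le\alpha\le1$. For every unitary $\Phi$,
$$\mathfrak R_\Phi\ge1\wedge\sqrt{\alpha\nu r/2}.$$
The bound already holds on two tensors with $\kappa=1$, $\mu_0=\nu$ and multi-rank $(r,\dots,r)$.

In particular, for $n\times n\times n$ tensors with $r=\kappa=\mu_0=1$, one error per fiber rules out exact recovery. For the standard transforms the failure is total.

**Theorem 2 (Standard transforms).** Let $\alpha\ge1/m$ and $r\ge1$. Then $\mathfrak R_\Phi=1$ in each of the following cases.

1. $\Phi$ is the discrete Fourier or Walsh–Hadamard transform, $m$ divides $n_1$ and $n_2$, and $\nu\ge1$.
2. $\Phi$ is the discrete cosine transform (DCT-II), $2m$ divides $n_1$ and $n_2$, and $\nu\ge4$.

Since discarding observations cannot help, both theorems also limit robust tensor completion.

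### 3.3 A Matching Algorithm

The next definition isolates the property that the standard transforms lack. The small absolute constant $c_0>0$ is fixed in Appendices D and E.

**Definition 2 (Separating transform).** A real orthogonal $\Phi$ is *$(\alpha,r)$-separating* if every $\alpha$-sparse tensor $\mathcal S$, with any $n_1,n_2$, satisfies
$$\alpha r\|\mathcal S\|_{\rm sl}^2\le c_0\|\mathcal S\|_F^2\quad\Longrightarrow\quad\|\mathcal S\|_{F,r}\le0.1\|\mathcal S\|_F .$$

**Algorithm 1.** The input is $\mathcal Y,\Phi,r,\alpha$ and a radius $\varsigma$. Set $\beta=301\alpha$ and $\mathcal X_0=0$. For $t=0,1,\dots$:

1. In each mode-$a$ fiber of $\mathcal Y-\mathcal X_t$, mark the $\lfloor\beta n_a\rfloor$ entries of largest magnitude, breaking ties arbitrarily. Let $\Omega_t$ be the set of entries marked in all three modes.
2. Form $\mathcal Z_t=\mathcal X_t+\mathcal P_{\Omega_t^c}(\mathcal Y-\mathcal X_t)$ and compute $\mathbb P_r(\mathcal Z_t)$.
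3. Scale down each horizontal slice whose norm exceeds $\varsigma/\sqrt{n_1}$ to that norm. Then treat the lateral slices likewise, with $\varsigma/\sqrt{n_2}$. Call the result $\mathcal X_{t+1}$.

The cost of an iteration is dominated by one t-SVD.

**Theorem 3 (Linear convergence).** Let $0<\alpha\le1/302$ and let $\Phi$ be $(302\alpha,2r)$-separating. Suppose $\mathcal Y=\mathcal X_\star+\mathcal S_\star+\mathcal W$, where $\mathcal X_\star$ has tubal rank at most $r$, $\|\mathcal X_\star\|_{\rm sl}\le\varsigma$, $\mathcal S_\star$ is $\alpha$-sparse and $\mathcal W$ is arbitrary. Then
$$\|\mathcal X_t-\mathcal X_\star\|_F\le0.4^t\|\mathcal X_\star\|_F+C\sqrt{\alpha r}\,\varsigma+4\|\mathcal W\|_F .$$

As with ScaledGD, the rate is independent of $\kappa$.

### 3.4 Transforms That Attain the Lower Bound

**Theorem 4 (Typical transforms).** Suppose $\alpha\le c$ and at least one of the following holds:

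- (a) $r\alpha\log(e/\alpha)\le c$;
- (b) $m\ge Cr^4\log(2r)$.

Then a Haar-random orthogonal $\Phi$ is $(\alpha,r)$-separating with probability at least $1-e^{-m/3000}$.

For an explicit example, let $p\equiv3\pmod 4$ be prime, with quadratic character $\chi$, and let $m=p+1$. The Paley Hadamard matrix $H$ is indexed by $\mathbb F_p\cup\{\infty\}$. Its row and column $\infty$ consist of ones. For $l,k\in\mathbb F_p$, it has $H_{ll}=-1$ and $H_{lk}=\chi(l-k)$ if $l\ne k$. As a bordered circulant, it can be applied in $O(m\log m)$ operations.

**Theorem 5 (An explicit transform).** If $r(\alpha m)^2\le c\sqrt m$, then $H/\sqrt m$ is $(\alpha,r)$-separating.

**Corollary 1 (Sharp rate).** Assume the conditions of Theorem 1. If (a) or (b) holds with suitable absolute constants, then with probability at least $1-e^{-m/3000}$ a Haar-random $\Phi$ satisfies
$$\mathfrak R_\Phi\asymp1\wedge\sqrt{\alpha\nu r}.$$
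The Paley transform satisfies the same relation if $r(\alpha m)^2\le c\sqrt m$. If (a) fails, the relation holds for every $\Phi$ up to a factor $C\sqrt{\log(2r)}$.

For separating transforms, the ambiguity is also confined to few slices. This requires no incoherence.

**Corollary 2 (Exact identifiability outside few slices).** Let $\Phi$ be $(2\alpha,2r)$-separating. Suppose $\mathcal X+\mathcal S=\mathcal X'+\mathcal S'$, where $\mathcal X,\mathcal X'$ have tubal rank at most $r$ and $\mathcal S,\mathcal S'$ are $\alpha$-sparse. Then $\mathcal X=\mathcal X'$ outside at most $C\alpha r(n_1\vee n_2)$ horizontal and lateral slices.

## 4 Proof Sketch

### 4.1 Proof Outline for the Lower Bounds

A tube with one nonzero entry can be spread over all frequencies. If the position of that entry varies with $i$, we obtain an incoherent tensor column that is sparse in both of its modes. The adversary can then flip the sign of whole lateral slices. Under the Fourier transform, a shift along a tube only changes phases. The position may therefore vary with $j$ as well, and the entire tensor becomes sparse.

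### 4.2 Proof Outline for the Algorithm

Undetected outliers are dominated by many clean residuals in the same fiber. The remaining error is the restriction of a low-rank tensor to a sparse set, which the next lemma controls.

**Lemma 1 (Uncertainty principle).** Let $\Phi$ be $(\alpha,r)$-separating, let $\mathcal E$ have tubal rank at most $r$, and let $\Omega$ be an $\alpha$-sparse set of entries. Then
$$\|\mathcal P_\Omega\mathcal E\|_F\le0.1\|\mathcal E\|_F\ \vee\ \sqrt{\alpha r/c_0}\,\|\mathcal E\|_{\rm sl}.$$

### 4.3 Proof Outline for Typical Transforms

Let $\mathbb K$ be the set of unit-norm $\alpha$-sparse tensors, with any $n_1,n_2$, that satisfy $\alpha r\|\mathcal S\|_{\rm sl}^2\le c_0$. For $A\in\mathbb R^{m\times m}$ with rows $a_l$, put
$$F(A)=\sup_{\mathcal S\in\mathbb K}\Big(\sum_l\|S(a_l)\|_{F,r}^2\Big)^{1/2}.$$
We need $F(\Phi)\le0.1$. Since $F$ is convex, it suffices to study a matrix $G$ of independent standard Gaussians.

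**Lemma 2.** Under the hypotheses of Theorem 4, $F(G/\sqrt m)\le0.02$ with probability at least $3/4$.

A direct union bound is unavailable, because $\mathbb K$ has unbounded dimension while $G$ has only $m^2$ entries. Under (a), we approximate the inner product of two rows of $S(z)$ using few tubes, and exploit the small Lipschitz constant of that approximation. Under (b), we sample down to $O(r)\times O(r)$ tubes and apply a Gaussian comparison.

## 5 Conclusions

In the deterministic fiber model, the restriction $\alpha<1/n_3$ on exact recovery is intrinsic. Beyond it, the achievable error depends on the transform, and ranges from order $\sqrt{\alpha\nu r}$ to $1$. Three questions remain.

- *Explicit transforms.* Theorem 5 allows about $m^{1/4}/\sqrt r$ errors per tube, while typical transforms allow a number proportional to $m$ at fixed rank.
- *The last logarithm.* When both (a) and (b) fail, our bounds can differ by a factor $\sqrt{\log(2r)}$.
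- *Learned transforms.* The data must have low rank under the chosen transform, so a random transform cannot simply replace the Fourier transform. It would be useful to learn one that is both adapted to the data and separating.

## References

- A. Agarwal, S. Negahban, M. Wainwright (2012). Noisy matrix decomposition via convex relaxation. *Ann. Statist.*
- B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff (2011). Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC.*
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities.* Oxford.
- H. Cai, L. Huang, J. Qin, C. Wu (2026). Robust low-tubal-rank tensor completion under cross-concentrated sampling. arXiv:2608.03928.
- L. Feng, C. Zhu, Y. Liu, S. Ravishankar, L. Huang (2025). Learnable scaled gradient descent for guaranteed robust tensor PCA. arXiv:2501.04565.
- A. Frieze, R. Kannan, S. Vempala (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM.*
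- D. Hsu, S. Kakade, T. Zhang (2011). Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory.*
- E. Kernfeld, M. Kilmer, S. Aeron (2015). Tensor–tensor products with invertible linear transforms. *Linear Algebra Appl.*
- C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, S. Yan (2020). Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE TPAMI.*
- P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain (2014). Non-convex robust PCA. *NIPS.*
- D. Panchenko (2018). Free energy in the mixed $p$-spin models with vector spins. *Ann. Probab.*
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle.*
- H. Qiu, Y. Wang, S. Tang, D. Meng, Q. Yao (2022). Fast and provable nonconvex tensor RPCA. *ICML.*
- B. Shen, Y. Zhang, Z. Kong (2020). Robust tensor principal component analysis: exact recovery via deterministic model. arXiv:2008.02211.
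- R. Sinkhorn, P. Knopp (1967). Concerning nonnegative matrices and doubly stochastic matrices. *Pacific J. Math.*
- J. Tropp (2012). A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields.*
- A. Weil (1948). On some exponential sums. *Proc. Natl. Acad. Sci.*
- T. Wu (2025). Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696.

## Appendix A: Technical Lemmas

We use three standard facts (see Boucheron et al., 2013).

- **(F1)** An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le L^2$ and $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2L^2/2}$. Hence $\Pr(f>\mathbb Ef+Lu)\le e^{-u^2/2}$, and its mean and median differ by at most $L$.
- **(F2)** (Sudakov–Fernique.) If the increments of one centered Gaussian process have variances at most those of another, then its expected supremum is at most that of the other.
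- **(F3)** A subset of the unit ball of a $d$-dimensional normed space contains a $\rho$-net of size at most $(1+2/\rho)^d$.

By Cauchy–Schwarz on the squared singular values, every real matrix satisfies
$$\|M\|_{F,r}^4\le r\|MM^T\|_F^2. \tag{5}$$
Define $T(\mathcal S)=\|S_{(1)}S_{(1)}^T\|_F^2+\|S_{(2)}S_{(2)}^T\|_F^2$. The two Gram matrices here equal $\sum_kS_kS_k^T$ and $\sum_kS_k^TS_k$.

**Lemma 3.** Let $\|\mathcal S\|_F=1$.

1. For standard Gaussian $g$, we have $\mathbb E\|S(g)S(g)^T\|_F^2\le2T(\mathcal S)$.
2. If $\mathcal S$ is $\alpha$-sparse, then $\|S_{(1)}\|^2\vee\|S_{(2)}\|^2\le\alpha\|\mathcal S\|_{\rm sl}^2$, and so $T(\mathcal S)\le2\alpha\|\mathcal S\|_{\rm sl}^2$. The same bounds hold for $|\mathcal S|$.

*Proof.* By Wick's formula, the expectation equals
$$T(\mathcal S)+\sum_{k,k'}\operatorname{tr}\big((S_kS_{k'}^T)^2\big).$$
The last sum is at most $\sum_{k,k'}\|S_kS_{k'}^T\|_F^2=\|\sum_kS_k^TS_k\|_F^2$, which proves part 1.

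For a unit vector $z$, Cauchy–Schwarz on each mode-1 fiber gives
$$\|S_{(1)}^Tz\|_2^2=\sum_{j,k}\Big(\sum_iz_i\mathcal S_{ijk}\Big)^2\le\alpha n_1\sum_iz_i^2\|\mathcal S(i,:,:)\|_F^2\le\alpha\|\mathcal S\|_{\rm sl}^2 .$$
Mode 2 is symmetric. Finally, use $\|MM^T\|_F\le\|M\|\|M\|_F$. ∎

## Appendix B: Proof for the Lower Bounds

If one observation is consistent with two members of $\mathbb X(r,\nu)$, then $\mathfrak R_\Phi$ is at least half their distance. We construct pairs of equal norm and leave the normalization implicit.

### B.1 Proof of Theorem 1

Put $u=n_1/(\nu r)$, $w=n_2/(\nu r)$ and $h=w\wedge\lfloor\alpha n_2\rfloor$. Choose disjoint row intervals $I_1,\dots,I_r$ of length $u$ and disjoint column sets $J_1,\dots,J_r$ of size $w$. Let $v_j^+=1$ for all $j$. Let $v_j^-=-1$ on $h$ elements of each $J_b$, and $v_j^-=1$ elsewhere. Define
$$\mathcal X^\pm_{ijk}=v_j^\pm\,\mathbf 1[k\equiv i \bmod m]\quad\text{if }(i,j)\in I_b\times J_b\text{ for some }b,$$
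and let all other entries vanish.

The $l$-th transformed slice consists of $r$ disjoint rank-one blocks $(\Phi_{l,i\bmod m}\,v_j^\pm)_{i\in I_b,j\in J_b}$. Since $m\mid u$ and the rows of $\Phi$ are unit vectors, the left vector of each block has squared norm $u/m$. The right vector has squared norm $w$. Hence $\kappa=1$ and $s_r=rm$.

The columns of $\Phi$ are also unit vectors. The two maxima in (3) are therefore $m/u=\nu s_r/n_1$ and $m/w=\nu s_r/n_2$, so $\mu_0=\nu$.

The fibers of $\mathcal X^+-\mathcal X^-$ in the three modes have at most $u/m\le\alpha n_1$, $h\le\alpha n_2$ and $1\le\alpha m$ nonzero entries. Thus the observation $\mathcal X^+$ is consistent with both tensors. Half their relative distance is $\sqrt{h/w}\ge1\wedge\sqrt{\alpha\nu r/2}$. ∎

### B.2 Proof of Theorem 2

In case 1, $\sqrt m\,\Phi$ is the character table of an abelian group of order $m$. Label the rows and columns by group elements, using each equally often, and put $\mathcal X_{ijk}=\mathbf 1[k=i+j]$. The transformed slice at a character $\xi$ is $m^{-1/2}(\xi(i)\xi(j))_{ij}$. So $\mathcal X$ has tubal rank one and $\kappa=\mu_0=1$. It is also $(1/m)$-sparse. The observation $0$ is therefore consistent with both $\mathcal X$ and $-\mathcal X$.

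In case 2, $\Phi_{lk}=\gamma_l\cos(\theta_l(k+\frac12))$ for $0\le l,k<m$. Here $\theta_l=\pi l/m$, $\gamma_0=\sqrt{1/m}$, and $\gamma_l=\sqrt{2/m}$ for $l\ge1$. As a function of $k\in\mathbb Z_{2m}$, this expression is invariant under $k\mapsto-1-k$. Let $f:\mathbb Z_{2m}\to\{0,\dots,m-1\}$ be the corresponding two-to-one map, and put
$$\mathcal A_{ijk}=\mathbf 1[k=f(j+i)],\qquad\mathcal B_{ijk}=\mathbf 1[k=f(j-i)].$$
Both tensors are $(1/m)$-sparse. The $l$-th transformed slice of $\mathcal X=\mathcal A+\mathcal B$ has entries
$$2\gamma_l\cos(\theta_li)\cos\big(\theta_l(j+\tfrac12)\big),$$
so it has rank one.

Each squared cosine has mean $1$ for $l=0$ and mean $1/2$ otherwise. The singular values are therefore $2\sqrt{n_1n_2/m}$ and $\sqrt{2n_1n_2/m}$, respectively. This gives $\kappa^2\le2$, and the same means give $\mu_0\le2$. Finally, $\mathcal X-2\mathcal B=-\mathcal X+2\mathcal A$ is consistent with both $\mathcal X$ and $-\mathcal X$. ∎

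## Appendix C: Proof for the Algorithm and the Corollaries

### C.1 Proof of Lemma 1

Let $\mathcal S=\mathcal P_\Omega\mathcal E$, so that $\|\mathcal S\|_{\rm sl}\le\|\mathcal E\|_{\rm sl}$. If the premise in Definition 2 fails, the second bound holds. Otherwise, (2) gives $\|\mathcal S\|_F^2=\langle\mathcal S,\mathcal E\rangle\le0.1\|\mathcal S\|_F\|\mathcal E\|_F$. ∎

### C.2 Proof of Theorem 3

Step 3 consists of two Euclidean projections onto convex sets containing $\mathcal X_\star$, so it does not increase the error. It multiplies the transformed slices by diagonal matrices, so it does not increase the tubal rank. It also ensures $\|\mathcal X_{t+1}\|_{\rm sl}\le\varsigma$. Hence $\mathcal E=\mathcal X_\star-\mathcal X_t$ has tubal rank at most $2r$ and $\|\mathcal E\|_{\rm sl}\le2\varsigma$.

Let $\mathcal R=\mathcal Y-\mathcal X_t$ and let $\Omega_\star$ be the support of $\mathcal S_\star$. Off $\Omega_\star$ we have $\mathcal R=\mathcal E+\mathcal W$. With $\Omega=\Omega_t\cup\Omega_\star$, it follows that
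$$\mathcal Z_t-\mathcal X_\star=\mathcal P_{\Omega^c}\mathcal W-\mathcal P_\Omega\mathcal E+\mathcal P_{\Omega_\star\setminus\Omega_t}\mathcal R. \tag{6}$$

An entry $e\in\Omega_\star\setminus\Omega_t$ is unmarked in some fiber, say of length $n$. More than $\beta n$ entries of that fiber, counting $e$, have magnitude at least $|\mathcal R_e|$. At least $300\alpha n$ of them lie outside $\Omega_\star$. So $\mathcal R_e^2$ is at most the squared norm of $\mathcal E+\mathcal W$ on that fiber, divided by $300\alpha n$. Each fiber is charged at most $\alpha n$ times. Summing over the three modes gives
$$\|\mathcal P_{\Omega_\star\setminus\Omega_t}\mathcal R\|_F^2\le0.01\|\mathcal E+\mathcal W\|_F^2 .$$

The set $\Omega$ is $302\alpha$-sparse. Lemma 1 and (6) now give
$$\|\mathcal Z_t-\mathcal X_\star\|_F\le0.2\|\mathcal E\|_F+C\sqrt{\alpha r}\,\varsigma+1.1\|\mathcal W\|_F .$$
The optimality of $\mathbb P_r$ implies $\|\mathbb P_r(\mathcal Z_t)-\mathcal X_\star\|_F\le2\|\mathcal Z_t-\mathcal X_\star\|_F$. Iterating the resulting recursion proves the theorem. ∎

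### C.3 Proof of Corollary 1

The lower bound is Theorem 1. If $\alpha$ exceeds a small absolute constant, $\mathfrak R_\Phi\le1$ is the required upper bound. Otherwise, apply Theorem 4 or 5 with parameters $(302\alpha,2r)$. Then apply Theorem 3 with $\varsigma=\sqrt\nu$, as (4) permits.

Suppose (a) fails. Since $\log(e/\alpha)\le4\alpha^{-1/4}$, we get $\alpha^{3/4}\ge c/r$, and hence $\log(e/\alpha)\le C\log(2r)$. Using the failure of (a) again gives $\alpha r\ge c/\log(2r)$. Theorem 1 then yields $c/\sqrt{\log(2r)}\le\mathfrak R_\Phi\le1$. ∎

### C.4 Proof of Corollary 2

Let $\mathcal E=\mathcal X-\mathcal X'$. Consider the bipartite graph of pairs $(i,j)$ whose tube in $\mathcal E$ is nonzero, and take a maximum matching, of size $N$. On the matched rows and columns, the matrix of squared tube norms has a positive diagonal after permutation. By Sinkhorn and Knopp (1967), positive diagonal scalings of such a matrix come arbitrarily close to a doubly stochastic matrix.

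Zero out the unmatched slices and scale the matched ones accordingly. The resulting tensor $\mathcal E'$ is $2\alpha$-sparse and has tubal rank at most $2r$. Along these scalings, $\|\mathcal E'\|_F^2\to N$ and $\|\mathcal E'\|_{\rm sl}^2\to n_1\vee n_2$, provided $N\geq 1$. Lemma 1, applied to the support of $\mathcal E'$, gives $N\le4\alpha r(n_1\vee n_2)/c_0$. By König's theorem, $N$ rows and columns cover every edge. ∎

## Appendix D: Proof for Typical Transforms

Put $s=\lfloor\alpha m\rfloor$ and $\delta=\alpha\log(e/\alpha)$, so that $s\log(em/s)\le m\delta$. We may assume $\mathbb K$ is nonempty. Then $s\ge1$, which gives $m\delta\ge1$ and $m\ge1/c$. We take $c\le10^{-4}$.

Let $g_1,\dots,g_m$ be the rows of $G$. For a function $f$ on $\mathbb R^m$ and a tensor $\mathcal S$, write
$$\|f\|_G^2=\frac1m\sum_lf(g_l)^2,\qquad F_G(\mathcal S)^2=\frac1m\sum_l\|S(g_l)\|_{F,r}^2 .$$

### D.1 Proof of Theorem 4 from Lemma 2

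The function $F$ is a seminorm with $F(A)\le\|A\|$. Thus $G\mapsto F(G/\sqrt m)$ is $m^{-1/2}$-Lipschitz. Lemma 2 and (F1) give $\mathbb EF(G/\sqrt m)\le0.03$.

In the polar decomposition $G=\Phi\Lambda$, the factor $\Phi$ is Haar distributed and independent of $\Lambda$. By rotation invariance, $\mathbb E\Lambda=\gamma\sqrt m\,I$ for a scalar $\gamma$. Hölder's inequality gives
$$m^2=\mathbb E\operatorname{tr}\Lambda^2\le(\mathbb E\operatorname{tr}\Lambda)^{2/3}(\mathbb E\operatorname{tr}\Lambda^4)^{1/3}.$$
Since $\mathbb E\operatorname{tr}\Lambda^4=2m^3+m^2\le3m^3$, we obtain $\gamma\ge1/\sqrt3$. By Jensen's inequality, $F(\Phi)\le\sqrt3\,\mathbb E[F(G/\sqrt m)\mid\Phi]$.

A second use of Jensen's inequality, with (F1), gives for $\theta>0$
$$\mathbb Ee^{\theta F(\Phi)}\le\exp\big(0.052\,\theta+3\theta^2/(2m)\big).$$
Hence $\Pr(F(\Phi)>0.1)\le\exp(-0.048^2m/6)\le e^{-m/3000}$. ∎

### D.2 Proof of Lemma 2 under (a)

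Let $\Sigma$ be the set of $s$-sparse unit vectors in $\mathbb R^m$. Let $\psi$ clip a real number to $[-K,K]$, where $K=200$. For a finitely supported nonnegative measure $\pi$ on $\Sigma^2$, of total mass $|\pi|$, define
$$h_\pi(z)=\int\psi(\langle x,z\rangle)\psi(\langle x',z\rangle)\,d\pi,\qquad b_\pi=\int|\langle x,x'\rangle|\,d\pi,\qquad\lambda_\pi=\Big\|\int(|x|+|x'|)\,d\pi\Big\|_2 .$$

**Lemma 4.** With probability at least $3/4$, the following hold for all $x\in\Sigma$ and all $\pi$:
$$\|\langle x,\cdot\rangle-\psi(\langle x,\cdot\rangle)\|_G\le0.01+7\sqrt\delta, \tag{7}$$
$$\|h_\pi\|_G\le C\big(b_\pi+\lambda_\pi+|\pi|\sqrt\delta\big). \tag{8}$$

*Proof.* If $f$ is $L$-Lipschitz, then $\|f\|_G$ is an $(L/\sqrt m)$-Lipschitz function of $G$. By (F1),
$$\Pr\big(\|f\|_G>(\mathbb Ef^2)^{1/2}+Lu\big)\le e^{-mu^2/2}. \tag{9}$$
By (F3), $\Sigma$ contains a $\sqrt\delta$-net $\Sigma_0$ of size at most $\binom ms(3/\sqrt\delta)^s\le e^{3m\delta}$. We work on the event $\|G\|\le3\sqrt m$, which fails with probability at most $e^{-m/2}$. On this event, moving $x$ to the net changes $\langle x,\cdot\rangle$ by at most $3\sqrt\delta$ in $\|\cdot\|_G$.

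*Proof of (7).* The function $y-\psi(y)$ is 1-Lipschitz and bounded in magnitude by $y^2/K$. Its Gaussian $L^2$ norm is thus at most $\sqrt3/K\le0.01$. Apply (9) with $u=4\sqrt\delta$ to each point of $\Sigma_0$. This gives (7), except with probability $e^{-5m\delta}\le e^{-5}$.

*Proof of (8) for short averages.* Since $\psi$ has Gaussian mean zero and second moment at most one, its Hermite expansion gives $|\mathbb Eh_\pi|\le b_\pi$. Moreover,
$$|h_\pi(z)-h_\pi(z')|\le K\int\big\langle|x|+|x'|,\,|z-z'|\big\rangle\,d\pi\le K\lambda_\pi\|z-z'\|_2 .$$
So $(\mathbb Eh_\pi^2)^{1/2}\le b_\pi+K\lambda_\pi$ by (F1).

Let $N=\lceil1/\delta\rceil\le2/\delta$. There are at most $e^{12m}$ empirical measures $\tilde\pi$ of $N$ pairs from $\Sigma_0^2$. By (9) with $u=6$, except with probability $e^{-6m}$, all of them satisfy
$$\|h_{\tilde\pi}\|_G\le b_{\tilde\pi}+7K\lambda_{\tilde\pi}. \tag{10}$$
The three failure probabilities sum to less than $1/4$.

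*Proof of (8) in general.* By homogeneity, assume $|\pi|=1$. Moving its atoms to $\Sigma_0^2$ changes $h_\pi$ by at most $6K\sqrt\delta$ in $\|\cdot\|_G$. It changes $b_\pi$ and $\lambda_\pi$ by at most $2\sqrt\delta$. So assume $\pi$ is supported on $\Sigma_0^2$.

Keeping $G$ fixed, draw $N$ independent pairs from $\pi$, with empirical measure $\tilde\pi$. The variance bound for a sample mean gives
$$\mathbb E\big[K^{-4}\|h_{\tilde\pi}-h_\pi\|_G^2+(b_{\tilde\pi}-b_\pi)^2+(\lambda_{\tilde\pi}-\lambda_\pi)^2\big]\le\frac{1+1+4}N\le6\delta .$$
Choose a draw for which the bracket is at most $6\delta$, and apply (10). ∎

Now work on the event of Lemma 4 and let $\mathcal S\in\mathbb K$. Write its tubes as $y_{ij}=w_{ij}x_{ij}$, with $w_{ij}\ge0$ and $x_{ij}\in\Sigma$. Then $\sum w_{ij}^2=1$. Define $M(z)_{ij}=w_{ij}\psi(\langle x_{ij},z\rangle)$. By (7), (5) and Cauchy–Schwarz,
$$F_G(\mathcal S)\le0.01+7\sqrt\delta+\Big(\frac rm\sum_l\|M(g_l)M(g_l)^T\|_F^2\Big)^{1/4}. \tag{11}$$

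The $(i,i')$ entry of $M(z)M(z)^T$ is $h_{\pi_{ii'}}(z)$, where $\pi_{ii'}$ places mass $w_{ij}w_{i'j}$ at $(x_{ij},x_{i'j})$ for each $j$. Let $A,B$ be the first two unfoldings of $|\mathcal S|$. Lemma 3 gives $\|A\|^2\vee\|B\|^2\le c_0/r$. We bound the three terms of (8) in turn.

- *Masses.* We have $\sum_{i,i'}|\pi_{ii'}|^2=\|ww^T\|_F^2\le1$.
- *Means.* We have $b_{\pi_{ii'}}\le(AA^T)_{ii'}$, so $\sum_{i,i'}b_{\pi_{ii'}}^2\le c_0/r$.
- *Lipschitz terms.* We have $\lambda_{\pi_{ii'}}\le\|\sum_jw_{i'j}|y_{ij}|\|_2+\|\sum_jw_{ij}|y_{i'j}|\|_2$. Therefore $\sum_{i,i'}\lambda_{\pi_{ii'}}^2\le4\|wB\|_F^2\le4c_0/r$.

Substituting in (11) gives
$$F_G(\mathcal S)\le0.01+7\sqrt\delta+C(c_0+r\delta)^{1/4}.$$
Under (a), this is at most $0.02$ when $c_0$ and $c$ are small enough. ∎

### D.3 Proof of Lemma 2 under (b)

Let $\varepsilon\in(0,1)$ be a small absolute constant. Put $q=\lceil r/\varepsilon\rceil$ and $d=q^2$.

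**Step 1: reduction to $q\times q$ tubes.** Given a unit-norm $\mathcal S$, let $p_j=\|\mathcal S(:,j,:)\|_F^2$ and $D_j=\mathcal S(:,j,:)/\sqrt{p_j}$. Draw $j_1,\dots,j_q$ independently with probabilities $p_j$. Let $\mathcal S'$ have lateral slices $D_{j_a}/\sqrt q$. It has unit norm, and its tubes are multiples of tubes of $\mathcal S$.

For every $z$, we have $\mathbb E\,S'(z)S'(z)^T=S(z)S(z)^T$. The sum of the $r$ largest eigenvalues is convex, so $F_G(\mathcal S)^2\le\mathbb EF_G(\mathcal S')^2$ for fixed $G$.

The two Gram matrices defining $T(\mathcal S')$ are $q^{-1}\sum_aD_{j_a}D_{j_a}^T$ and $(q^{-1}\langle D_{j_a},D_{j_b}\rangle)_{a,b}$. Expand their squared norms as sums over $a,b$. In each, the terms with $a=b$ contribute at most $1/q$. The terms with $a\ne b$ contribute, in expectation, $1-1/q$ times the corresponding term of $T(\mathcal S)$. Thus $\mathbb ET(\mathcal S')\le T(\mathcal S)+2/q$.

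Repeat the sampling with horizontal slices. For $\mathcal S\in\mathbb K$, this gives a random unit-norm $q\times q\times m$ tensor $\mathcal S''$ with $s$-sparse tubes. By Lemma 3,
$$F_G(\mathcal S)^2\le\mathbb EF_G(\mathcal S'')^2,\qquad r\,\mathbb ET(\mathcal S'')\le2c_0+4\varepsilon. \tag{12}$$

**Step 2: fixing the Gram matrices.** Represent any unit-norm $q\times q\times m$ tensor $\mathcal Q$ with $s$-sparse tubes by the matrix $Q\in\mathbb R^{m\times d}$ whose columns are its tubes. Then
$$\sqrt m\,F_G(\mathcal Q)=\sup_P\langle G,PQ^T\rangle .$$
Here $P\in\mathbb R^{m\times d}$ ranges over matrices with $\|P\|_F\le1$ whose rows, viewed as $q\times q$ matrices, have rank at most $r$.

Take an $\varepsilon/(2d)$-net, in operator norm, of the positive semidefinite $d\times d$ matrices of trace at most one. Add $\varepsilon I/(2d)$ to each net point, and call the resulting set $\mathbb G$. Then $|\mathbb G|\le(5d/\varepsilon)^{d^2}$, and all its members have trace at most two. Every positive semidefinite $\Gamma$ of trace at most one satisfies $\Gamma\preceq B\preceq\Gamma+\varepsilon I/d$ for some $B\in\mathbb G$.

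For $A,B\in\mathbb G$, let $\Xi_{AB}$ be the supremum of $\langle G,PQ^T\rangle$ over the above pairs with $P^TP\preceq A$ and $Q^TQ\preceq B$. Discard empty classes. For two pairs in one class,
$$\|PQ^T-P'Q'^T\|_F^2\le2\|(P-P')B^{1/2}\|_F^2+2\|(Q-Q')A^{1/2}\|_F^2 .$$
By (F2), with independent standard Gaussian matrices $G_1,G_2\in\mathbb R^{m\times d}$,
$$\mathbb E\,\Xi_{AB}\le\sqrt2\,\mathbb E\sup_P\langle G_1B^{1/2},P\rangle+\sqrt2\,\mathbb E\sup_Q\langle G_2A^{1/2},Q\rangle. \tag{13}$$

**Step 3: bounding the two terms.** Let $Z_B$ be a centered Gaussian $q\times q$ matrix with covariance $B$, and put $\omega(B)^2=\mathbb E\|Z_B\|_{F,r}^2$. The first expectation in (13) is at most $\sqrt m\,\omega(B)$.

Column $a$ of $G_2A^{1/2}$ has independent $N(0,A_{aa})$ entries. The expected sum of the $s$ largest squares of $m$ standard Gaussians is at most $4s\log(\sqrt2m/s)\le4m\delta$; this follows by applying Jensen's inequality to $y\mapsto e^{y/4}$. The second expectation in (13) is therefore at most $\sqrt{4m\delta\operatorname{tr}A}\le\sqrt{8m\delta}$.

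Each $\Xi_{AB}$ is 1-Lipschitz in $G$. Put $\eta=d\sqrt{\log(5d/\varepsilon)/m}$. By (F1) and a union bound, with probability at least $3/4$,
$$m^{-1/2}\,\Xi_{AB}\le\sqrt2\,\omega(B)+4\sqrt\delta+C\eta\qquad\text{for all }A,B .$$

Given $\mathcal Q$, choose $B$ with $Q^TQ\preceq B\preceq Q^TQ+\varepsilon I/d$. A standard Gaussian combination of the frontal slices of $\mathcal Q$ has covariance $Q^TQ$. So $Z_B$ is distributed as this combination plus an independent Gaussian matrix of expected squared Frobenius norm at most $\varepsilon$. By (5) and Lemma 3, $\omega(B)\le(2rT(\mathcal Q))^{1/4}+\sqrt\varepsilon$. On the above event, every $\mathcal Q$ thus satisfies
$$F_G(\mathcal Q)^2\le C\big(\sqrt{rT(\mathcal Q)}+\varepsilon+\delta+\eta^2\big).$$

Combining this with (12) and Jensen's inequality gives
$$F(G/\sqrt m)^2\le C\big(\sqrt{2c_0+4\varepsilon}+\varepsilon+\delta+\eta^2\big).$$
Choose $\varepsilon,c_0,c$ small, and then the constant in (b) large. The right side is then at most $0.02^2$. ∎

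## Appendix E: Proof for the Paley Transform

Consider the fourth moments $m^{-1}\sum_lH_{lk_1}H_{lk_2}H_{lk_3}H_{lk_4}$. If the indices pair up, the moment is $1$. If two indices coincide but the four do not pair up, it is $0$, because distinct columns of $H$ are orthogonal.

If the indices are distinct, at least three are finite. Let $f(l)$ be the product of $l-k_a$ over the finite ones. Weil's bound states that $|\sum_{l\in\mathbb F_p}\chi(f(l))|\le(\deg f-1)\sqrt p$ for nonconstant squarefree $f$. The product of the four entries equals $\chi(f(l))$ except at the roots of $f$ and at $\infty$. So the moment has magnitude at most $(3\sqrt p+5)/m\le6/\sqrt m$.

Let $\mathcal S\in\mathbb K$ and let $h_l$ be the rows of $H$. Expand
$$\|S(z)S(z)^T\|_F^2=\sum_{i,i',j,j'}\ \sum_{k_1,\dots,k_4}\mathcal S_{ijk_1}\mathcal S_{i'jk_2}\mathcal S_{i'j'k_3}\mathcal S_{ij'k_4}\,z_{k_1}z_{k_2}z_{k_3}z_{k_4},$$
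and average over $z=h_l$.

Gaussian fourth moments are nonnegative, and are at least $1$ on paired indices. The paired terms are therefore bounded by the Gaussian expectation for $|\mathcal S|$, which is at most $4c_0/r$ by Lemma 3.

For the remaining terms, put $L_{ij}=\sum_k|\mathcal S_{ijk}|$. The sparsity of tubes gives $\|L\|_F^2\le\alpha m$. The terms with distinct indices thus contribute at most $6m^{-1/2}\|LL^T\|_F^2\le6m^{-1/2}(\alpha m)^2$.

By (5) and Cauchy–Schwarz,
$$\|\mathcal S\|_{F,r}^4\le\frac rm\sum_l\|S(h_l)S(h_l)^T\|_F^2\le4c_0+\frac{6r(\alpha m)^2}{\sqrt m}\le10^{-4}$$
when $c_0$ and $c$ are small enough. This proves Theorem 5. ∎
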